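# When Correct Constraints Cannot Hurt a Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Must-link and cannot-link constraints generated from the true labels often make a clustering less accurate. We determine when this can be prevented. Call a method harmless if it turns any given clustering into one that satisfies all the constraints, without lowering the expected Rand index against any ground truth consistent with them. Suppose the given clustering and the truth each have at most $k$ clusters. For $k=2$ there is a linear time harmless method that keeps two clusters. For $k\ge3$ we prove that $5k-1$ clusters always suffice, whatever the number of points and constraints, and that $4k-4$ clusters do not, even with unlimited computation. We also show that conjunctions of must-links and cannot-links are the only constraint types that can be enforced harmlessly. Finally, we study random constraints in a model with label noise. For $k\ge3$, every method that keeps $k$ clusters does harm with probability tending to one, even with a small linear number of constraints. For $k=2$ and $n$ points, reliable improvement begins at about $n^{2/3}$ constraints.

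## 1 Introduction and Motivation

Must-link (ML) and cannot-link (CL) constraints were introduced by Wagstaff and Cardie [14] so that partial knowledge of the right answer could improve a clustering. Davidson, Wagstaff and Basu [8] found that they often do the opposite, even when every constraint is correct. Davidson, Ravi and Shamis [7] list this among the basic difficulties of the area. They report that between 3% and 82% of random constraint sets lower the accuracy of four standard algorithms. Their own 2SAT-based algorithms satisfy every constraint and reach a global optimum, yet 5% to 12% of constraint sets still do harm. This raises three questions.

1. Is the harm a defect of particular algorithms, or is it forced by satisfying the constraints?
2. Would the richer constraint languages proposed in [7] behave differently?
3. With randomly generated constraints, how rare can the harm be made?

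To address them, we let a method start from an arbitrary clustering, such as the output of an unconstrained algorithm. We ask that it do no harm for **every** constraint set and **every** consistent ground truth. The only averaging is over the method's own coin tosses. The answer turns on how many clusters the method may return. Let $K(k)$ be the number needed when the starting clustering and the truth have at most $k$ clusters. Our main result is

$$K(2)=2,\qquad\qquad 4k-3\le K(k)\le 5k-1\quad(k\ge3).$$

The closest earlier work places no limit on the number of clusters. Cao and Xu [5] recently gave a $(2+\epsilon)$-approximation for constrained correlation clustering, improving on [1]. They average costs over must-link components and introduce a splitting operation called *Repulsion*. Theorem 2.1 below, which also allows any number of clusters, applies these two ideas to our question. Through the minimax theorem, that case is also related to the unanimity property of median partitions (see [3]). Neither line of work limits the number of clusters, and we know of no earlier proof that $K(k)$ is finite.

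| True classes | Clusters returned | Harmless method | Where |
|---|---|---|---|
| any number | unrestricted | linear time | Theorem 2.1 |
| $2$ | $2$ | linear time | Theorem 2.2 |
| $k\ge 3$ | $k^2+k$ | polynomial time, given a feasible $k$-clustering | Section 3.2 |
| $k\ge 3$ | $5k-1$ | $O(k\log n)$ calls to a SAT solver | Theorem 3.1 |
| $k\ge3$ | $4k-4$ | none exists | Theorem 3.2 |

Table 1: When constraints can be enforced without harm.

**Contributions.**

- We determine $K(k)$ up to a factor that tends to $5/4$ (Section 3 and Table 1).
- We characterize the constraint types that can be enforced harmlessly (Section 4).
- We show that harm is also unavoidable for random constraints, and locate the $n^{2/3}$ threshold for two clusters (Theorem 5.1).
- We show that, for random constraints, any constrained clustering algorithm can be made harmless while keeping almost all of its accuracy (Theorem 5.2).

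## 2 Enforcing Constraints in Linear Time

A clustering is a partition of a set $S$ of $n\ge2$ points. We write $P$ for the starting clustering, $C$ for a satisfiable set of ML and CL constraints, $Q$ for the output and $T$ for the ground truth. The clusters of $T$ are called *classes*. Let $d(Q,T)$ be the number of pairs that are together in exactly one of $Q$ and $T$. These pairs are the *errors* of $Q$. The Rand index [12] is $\mathrm{RI}(Q,T)=1-d(Q,T)/\binom n2$.

**DEFINITION 1.** *Harmless repair.* A random clustering $Q$ that always satisfies $C$ is *harmless for $T$* if $\mathbf E\,d(Q,T)\le d(P,T)$.

**DEFINITION 2.** *The number $K(k)$.* This is the least $K$ with the following property. For every $P$ with at most $k$ clusters and every $C$ satisfiable with at most $k$ clusters, there is one random $Q$ with at most $K$ clusters that is harmless for all $T$ that satisfy $C$ and have at most $k$ classes.

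Maximum diameter and minimum separation constraints are sets of CL and ML constraints [7]. Our positive results therefore cover them whenever the truth obeys them.

A *block* is a connected component of the ML constraints, possibly a single point. Two points *conflict* if a CL constraint joins their blocks. A pair is *forced* if it lies in one block or conflicts, and *open* otherwise.

Given $T$, put $w(u,v)=1$ if $u$ and $v$ are in the same class and $w(u,v)=-1$ otherwise. For disjoint sets, $w(X,Y)$ is the sum over $X\times Y$. Separating a pair changes the number of errors by $w(u,v)$, and joining a pair changes it by $-w(u,v)$.

### 2.1 Must-Link Constraints

Given a clustering $R$, the procedure $\mathrm{ROUND}(R)$ picks an independent, uniformly random representative in each block. It places the whole block in its representative's cluster.

**LEMMA 2.1.** *$\mathrm{ROUND}(R)$ keeps blocks whole and has no more clusters than $R$. If $R$ separates all conflicting pairs, so does $\mathrm{ROUND}(R)$. If $T$ keeps blocks whole, the expected number of errors between any two distinct blocks is unchanged. In particular, $\mathbf E\,d(\mathrm{ROUND}(R),T)\le d(R,T)$.*

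*Proof.* Blocks $I$ and $J$ end up together exactly when their representatives are together in $R$. This gives the claims about feasibility. Since $w$ is constant on $I\times J$, all $|I||J|$ pairs are errors if $R$ errs on the two representatives, and none are otherwise. The representatives form a uniformly random pair of $I\times J$. No errors remain inside blocks. □

### 2.2 Cannot-Link Constraints

After computing $\mathrm{ROUND}(P)$, visit the points in uniformly random order. When $x$ is visited, move the points of its current cluster that conflict with $x$ into one new cluster. This step, and the grouping into triples in the proof below, are the Repulsion technique of [5].

**THEOREM 2.1.** *This method runs in time $O(n+|C|)$ and its output $Q$ satisfies $C$. For every $T$ satisfying $C$,*
$$\mathbf E\,d(Q,T)\le d(P,T)-(\text{number of forced pairs on which }P\text{ errs}).$$

*Proof.* Blocks are never split. A visited point has no conflict in its cluster, then or later. So $Q$ satisfies $C$ and is correct on all forced pairs. For the running time, store one cluster label per block, and scan a block's CL constraints only when its first point is visited.

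By Lemma 2.1, it remains to show that a visit does not increase the expected number of errors on open pairs. Let $\Delta(x)$ be the change in this number if $x$ were visited next. Then $\sum_x\Delta(x)$ is the sum of $w(u,v)$ over all ordered triples $(x,u,v)$ in a common cluster such that $x$ conflicts with $v$ and $u$ conflicts with neither.

This set of triples is symmetric in $x$ and $v$. Also $w(u,v)+w(u,x)\le0$, because $x$ and $v$ are in different classes. Hence $\sum_x\Delta(x)\le0$. Visited points have $\Delta(x)=0$, so the average over unvisited points is at most zero. □

If constraints arrive over time, one can apply the method to the previous output using all the constraints so far. The expected Rand index then never decreases, even if the constraints are chosen adaptively.

### 2.3 Two Clusters

Suppose $P$ has at most two clusters and $C$ is satisfiable with two. Form the graph of all ML and CL constraints. In each connected component, pick an independent, uniformly random root and let it keep its label from $P$. The other labels follow by unit propagation in the 2SAT formula of [7]. This takes linear time. A similar use of a fair random choice appears in Papadimitriou's random walk for 2SAT [11].

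**THEOREM 2.2.** *For every $T$ with at most two classes that satisfies $C$, $\mathbf E\,d(Q,T)$ equals the number of errors of $P$ between different components. Hence $K(2)=2$, and enlarging $C$ by correct constraints never lowers the expected Rand index.*

*Proof.* Give the clusters and classes labels $p,q,t\in\{\pm1\}$. Both $Q$ and $T$ satisfy $C$, so $q(u)t(u)$ is constant on each component. It equals the value of $pt$ at the root. Thus $Q$ has no errors inside components. It errs on a pair from components $I\ne J$ exactly when $P$ errs on their roots, which form a uniformly random pair of $I\times J$. □

Coin tosses cannot be avoided.

**PROPOSITION 2.1.** *No deterministic method is harmless for all truths with at most two classes, however many clusters it returns.*

*Proof.* Let $P=\{A\cup\{u\},B\cup\{v\}\}$ with $|A|=|B|=N\ge3$, and let $C=\{\mathrm{ML}(u,v)\}$. The truths $T_1=\{A\cup\{u,v\},B\}$ and $T_2=\{A,B\cup\{u,v\}\}$ are each at distance $2N+1$ from $P$.

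If a feasible $Q$ differs from $\{A,B\}$ on $j$ pairs of $A\cup B$, then $d(Q,T_1)+d(Q,T_2)=4N+2j$. Harmlessness gives $j\le1$, and so $j=0$ because $N\ge3$. Since $d(T_1,T_2)=4N>2N+1$, the only remaining choice is $Q=\{A,B,\{u,v\}\}$. Against the truth with one class, it has $N^2+4N$ errors, while $P$ has only $(N+1)^2$. □

## 3 Limiting the Number of Clusters

### 3.1 An Algorithm with $5k-1$ Clusters

**Basic Idea.** As in the classical approximation algorithm for vertex cover, we remove a maximal matching of conflicts from each cluster. No class can hold a majority of the removed points, and such a set can be split in any way without harm. We give each removed set two clusters of its own. The points that do not fit share a pool with leftovers from other clusters. Pooling creates errors. However, if $r$ points of a set must be left over, then splitting that set has already removed at least $r^2/2$ errors, whatever the truth is. This pays for the pooling.

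---

**Algorithm BoundedRepair**

**Input:** A clustering $P=\{A_1,\dots,A_\ell\}$ and a constraint set $C$ satisfiable with at most $k$ clusters.

**Output:** A clustering that satisfies $C$.

1. Find a clustering $\chi$ with at most $k$ clusters that satisfies $C$.
2. **for** $c=1,\dots,\ell$ **do**
   - (a) Take a maximal family of disjoint conflicting pairs in $A_c$, with union $Z_c$. Split $A_c$ into $A_c\setminus Z_c$ and $Z_c$.
   - (b) Find disjoint conflict-free sets $B_c,B_c'\subseteq Z_c$ of largest total size. Let $L_c=Z_c\setminus(B_c\cup B_c')$. Split $Z_c$ into $B_c$, $B'_c$ and the singletons of $L_c$.
3. Let $L=\bigcup_cL_c$ and $s=\lfloor|L|/\ell\rfloor+1$. For each cluster $X$ of $\chi$, group $X\cap L$ into $\lceil|X\cap L|/s\rceil$ clusters of size at most $s$.
4. **return** ROUND of the resulting clustering.

Figure 1: Harmless Repair with Few Clusters

---

The *excess* of a class $t$ in a set $X$ is $2|t\cap X|-|X|$.

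**LEMMA 3.1.** *Let $X,Y$ be disjoint and let $e$ be the largest excess of a class in $X\cup Y$. Then $w(X,Y)\le e^2/4$. If $e\le0$, then $w(X,Y)\le0$.*

*Proof.* If no class has positive excess in $X$, then $w(X,\{y\})\le0$ for every $y\in Y$. Otherwise, let class $t$ have excess $e_X>0$ in $X$ and excess $e_Y$ in $Y$. We have $w(X,\{y\})=e_X$ for $y\in t$, and $w(X,\{y\})\le-e_X$ for $y\notin t$. Therefore $w(X,Y)\le e_Xe_Y\le e_X(e-e_X)$, which gives both claims. □

**LEMMA 3.2.** *Let a cluster $Z$ of size $z$ meet the classes in $n_1\ge n_2\ge\cdots$ points, where $n_1\le z/2$ and $n_1+n_2\le z-r$. Then any split of $Z$ into two sets $B,B'$ and $r$ singletons lowers the number of errors by at least $r^2/2$.*

*Proof.* Put $a=z-2n_1\ge0$ and $b=\max(a,2r-a)\ge r$. The hypotheses give $z-2n_t\ge b$ for all $t\ge2$. Suppose $i$ of the singletons belong to class 1 and $j=r-i$ do not.

First detach the singletons. A point $x$ of class $t$ has $-w(\{x\},Z\setminus\{x\})=z-2n_t+1$. Summing this over the singletons counts each pair of singletons twice. To correct for that, we add the sum of $w$ over those pairs, which is at least $2\binom i2-\binom r2$. So the number of errors falls by at least
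$$ia+jb+r+2\binom i2-\binom r2\ \ge\ \frac{r^2}2+F,\qquad\text{where }F=ia+jb+i^2-r^2 .$$

Next separate $B$ from $B'$. In $B\cup B'$, each class $t\ge2$ has excess at most $r-b\le0$, and class 1 has excess $e=j-i-a$. By Lemma 3.1, it suffices to show that $F\ge0$, and that $F\ge e^2$ when $e>0$.

If $a\ge r$, then $e\le0$ and $F=ra+i^2-r^2\ge0$.

If $a<r$, then $b=2r-a$, and substituting $r=i+j$ gives $F=j^2-a(j-i)$. When $j\le i$, we have $F\ge0$ and $e\le0$. When $j>i$, we have $F\ge j^2-r(j-i)=i^2\ge0$. We also have $F\ge(j-i)^2-a(j-i)=(j-i)e$, which is at least $e^2$ if $e>0$. □

**THEOREM 3.1.** *The output of BoundedRepair has the following two properties.*

*(a) It satisfies $C$ and has at most $4\ell+k-1$ clusters.*

*(b) It is harmless for every $T$ that satisfies $C$.*

*In particular, $K(k)\le5k-1$.*

*Proof.*

**Part (a):** The sets $A_c\setminus Z_c$ are conflict-free by maximality. The sets $B_c$ and $B'_c$ are conflict-free by construction. Each cluster formed in Step 3 lies in a cluster of $\chi$ and so is conflict-free. Step 3 forms fewer than $k+|L|/s<k+\ell$ clusters, and there are at most $3\ell$ others. Now apply Lemma 2.1.

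**Part (b):** A class contains at most one point of each conflicting pair, and hence at most half of $Z_c$. So $w(\{u\},Z_c)\le0$ for every $u\in A_c\setminus Z_c$, and Step 2(a) does not increase the number of errors.

Let $r_c=|L_c|$. The two largest classes within $Z_c$ are candidates for $B_c$ and $B'_c$, so together they have at most $|Z_c|-r_c$ points. By Lemma 3.2, Step 2(b) lowers the number of errors by at least $\frac12\sum_cr_c^2$ in total.

The number of pairs joined in Step 3 is at most
$$\frac{|L|(s-1)}2\le\frac{(\sum_cr_c)^2}{2\ell}\le\frac12\sum_cr_c^2,$$
by the Cauchy–Schwarz inequality. Thus at most $d(P,T)$ errors remain after Step 3. By Lemma 2.1, Step 4 does not increase their expected number. □

### 3.2 Time Complexity

Step 1 is one call to a SAT solver. Step 2(b) takes $O(\log n)$ calls per cluster, by binary search on $r_c$. Everything else takes polynomial time.

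Some hard step is unavoidable. Feasibility is NP-complete for $k\ge3$ [6]. Moreover, for $k\ge4$ it is NP-hard to color a $k$-colorable graph with $\binom{k}{\lfloor k/2\rfloor}-1$ colors [15]. This number is at least $5k-1$ when $k\ge7$.

If $\chi$ is supplied, there is a polynomial time harmless method with $\ell(k+1)$ clusters. Replace Steps 2(b) and 3 by splitting each $Z_c$ according to $\chi$. This changes the number of errors by $\frac12\sum_Xw(X,Z_c\setminus X)$, where $X$ ranges over the pieces. Each term is at most zero by Lemma 3.1.

### 3.3 A Lower Bound

We now show that three clusters for each cluster of $P$, and about $k$ further ones, can all be necessary.

**THEOREM 3.2.** *For every $k\ge3$ there are $\lambda>0$ and arbitrarily large instances $(P,C)$ with the following properties. The clustering $P$ has $k$ clusters, and $C$ is satisfiable with $k$ clusters. For every random $Q$ that satisfies $C$ and has at most $4k-4$ clusters, some $T$ satisfying $C$ with at most $k$ classes has $\mathbf E\,\mathrm{RI}(Q,T)\le\mathrm{RI}(P,T)-\lambda$. In particular, $K(k)\ge4k-3$.*

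*Proof.* Let $M$ be large and even, and put
$$h=8k,\qquad N=(2h+2)^2M,\qquad\eta=\frac1{432k^3(2h+2)^2},\qquad G=\eta kNM=\frac{M^2}{432k^2}.$$
Implied constants depend only on $k$.

*The instance.* Each cluster $A_c$ of $P$ contains a *core*, which is an ML block of $N$ points, and $M$ *gadgets*. A gadget consists of two *heavy* ML blocks $x,x'$ of $h$ points each and two single points $y,y'$. It has CL constraints along the path $x,y,y',x'$. We also add to $A_1$ a set of $k-3$ *extra* points, each with a CL constraint to every other point. Thus $n=\Theta(M)$.

*A random truth.* Each extra point forms its own class. Independently for each $c$, choose a uniformly random ordering $(\alpha,\beta,\gamma)$ of three further classes, and give the core class $\alpha$. Independently for each gadget of $A_c$, give $(x,y,y',x')$ the classes

- $(\alpha,\beta,\alpha,\beta)$ or $(\beta,\alpha,\beta,\alpha)$, each with probability $(1-\eta)/2$;
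- $(\alpha,\beta,\gamma,\alpha)$, with probability $\eta$.

This truth satisfies $C$. For points that are not extra, $\bar w=\mathbf E\,w$ has the following values.

| Pair | $\bar w$ |
|---|---|
| a core point and a heavy point of the same $A_c$ | $\eta$ |
| a core point and a point $y$ or $y'$ of the same $A_c$ | $-\eta$ |
| points of different gadgets of the same $A_c$ | at least $(1-\eta)^2-1\ge-2\eta$ |
| points of different clusters of $P$ | $-1/3$ |

Fix a clustering $Q$ that satisfies $C$ and has at most $4k-4$ clusters. The mean of $d(Q,T)-d(P,T)$ is the sum of $\bar w$ over newly separated pairs plus the sum of $-\bar w$ over newly joined pairs.

*Negative terms.* The second row has $2kNM$ pairs and contributes at least $-2G$. The third row has at most $k(2h+2)^2M^2/2=kNM/2$ pairs and contributes at least $-G$. Only $O(M)$ pairs lie within a gadget or contain an extra point. Cores are never split. So the negative terms total at least $-3G-O(M)$.

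*Positive terms.* We claim that these total at least $4G$. If $Q$ separates at least $M/2$ heavy blocks from their cores, the first row contributes at least $(M/2)hN\eta=4G$.

Otherwise, each $A_c$ has $M/2$ gadgets whose heavy blocks both stay with the core. In each such gadget, $y$ and $y'$ lie in different clusters, neither of which contains the core. Let $Y_c$ consist of these $M$ points and $M/2$ core points. Then $|Y_c|=3M/2$, and no cluster of $Q$ contains more than $M/2$ points of $Y_c$.

The extra points are singletons in $Q$, which leaves at most $3k-1$ clusters. Assign each of them to an index $c$ for which it contains the most points of $Y_c$. Some index $c$ receives at most two clusters. At least $M/2$ points of this $Y_c$ then lie in clusters assigned elsewhere. One such cluster contains at least $M/(6k)$ points of $Y_c$, and at least as many of another $Y_{c'}$. The fourth row therefore contributes at least $M^2/(108k^2)=4G$. This proves the claim.

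Thus $d(Q,T)-d(P,T)$ has mean at least $G-O(M)=\Omega(n^2)$ for every admissible $Q$. The same bound holds after averaging over a random $Q$, and hence it holds for some fixed $T$. □

## 4 Other Types of Constraints

A *constraint type* of arity $r$ is a nonempty set $\mathcal R$ of partitions of $[r]=\{1,\dots,r\}$. A clustering of $S\supseteq[r]$ satisfies it if its restriction to $[r]$ lies in $\mathcal R$. This covers all satisfiable Boolean combinations of ML and CL constraints.

Call $\mathcal R$ *harmless* if, for every $S$ and $P$, some random $Q$ satisfying $\mathcal R$ is harmless for all $T$ satisfying $\mathcal R$. There is no limit on the number of clusters. The proof below uses the majority argument familiar from the Baker–Pixley theorem [2]. It also uses large groups of auxiliary points, as do the hardness proofs in [1, 5].

**THEOREM 4.1.** *A constraint type is harmless if and only if it is equivalent to a conjunction of ML and CL constraints.*

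*Proof.* Theorem 2.1 gives one direction. Suppose $\mathcal R$ is not such a conjunction. Then some partition $\tau\notin\mathcal R$ satisfies every ML and CL constraint that holds throughout $\mathcal R$. Let $U\subseteq[r]$ be a minimal set on which no member of $\mathcal R$ agrees with $\tau$. The choice of $\tau$ gives $|U|\ge3$. Pick distinct $u_1,u_2,u_3\in U$, and pick $\sigma_i\in\mathcal R$ agreeing with $\tau$ on $U\setminus\{u_i\}$.

For each part $B$ of $\tau|_U$, add a group of $N$ new points, where $N$ is large. Extend $\sigma_i$ to a truth $T_i$ by adding this group to the class containing $B\setminus\{u_i\}$. If that set is empty, the group forms its own class. Put $f(Q)=\sum_{i=1}^3d(Q,T_i)$. It suffices to find $P$ such that $f(Q)>f(P)$ for every $Q$ satisfying $\mathcal R$.

Call a clustering *normal* if it keeps each group whole and different groups apart. Each $T_i$ is normal. For normal $Q$ and $x\in[r]$, let $v_Q(x)$ be the indicator vector of the group in the cluster of $x$, or zero if there is none. Then
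$$f(Q)=N\sum_{x\in[r]}\sum_{i=1}^3\|v_Q(x)-v_{T_i}(x)\|_1+\rho(Q),\qquad0\le\rho(Q)\le3r^2 .$$
The vectors $v_Q(x)$ can be chosen separately for each $x$. Let $P$ be a normal clustering that minimizes the inner sum for every $x$.

For $x\in U$, at least two of the $T_i$ place $x$ with the group of its own part of $\tau|_U$. By the triangle inequality, every other placement makes the inner sum larger by at least one. A normal $Q$ satisfying $\mathcal R$ cannot use that placement for all $x\in U$, since it would then agree with $\tau$ on $U$. Hence $f(Q)\ge f(P)+N-3r^2>f(P)$.

If $Q$ keeps the groups whole but joins two of them, then $f(Q)\ge3N^2>6rN+3r^2\ge f(P)$. Finally, if $Q$ splits a group, apply ROUND with the groups as the only nontrivial blocks. This leaves the restriction to $[r]$ unchanged and does not increase the mean of $f$. So $f(Q)>f(P)$ in this case too. □

## 5 Randomly Generated Constraints

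The experiments in [7, 8] generate constraints at random from the labels. Accordingly, a *random constraint* is a uniformly random pair, marked ML or CL according to $T$. Different draws are independent. We address two questions.

1. How often must a method that keeps $k$ clusters do harm?
2. Can a harmless method still generalize from the constraints?

We use two standard inequalities. First, if a function of independent variables changes by at most $b_i$ when the $i$th variable changes, its variance is at most $\sum b_i^2$ [9]. Second, a sum of $m$ independent variables in $[-1,1]$ exceeds its mean by $\theta$ or more with probability at most $e^{-\theta^2/2m}$, and likewise for the lower tail [10]. "With high probability" means with probability tending to one.

### 5.1 How Often Constraints Hurt

Fix $k$ and $0<\epsilon<1/4$. Let $P$ have $k$ clusters of size $n/k$, with labels $p(u)$. The true labels $t(u)$ are independent. Each equals $p(u)$ with probability $a=1-\epsilon$, and takes each other value with probability $\delta=\epsilon/(k-1)$. A method sees $P$ and $m$ random constraints, and must satisfy them with at most $k$ clusters. This models $k$ well-separated groups of points with independent label noise.

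**THEOREM 5.1.** *Let $n,m\to\infty$.*

*(a) For $k\ge3$ there are $c,c'>0$ such that, if $m\le cn$, every method has $\mathrm{RI}(Q,T)\le\mathrm{RI}(P,T)-c'm/n$ with high probability.*

*(b) For $k=2$ and $m=o(n^{2/3})$, every method lowers the Rand index with probability at least $1/2-o(1)$.*

*(c) For $k=2$ and $m/n^{2/3}\to\infty$, a linear time method raises the Rand index with high probability.*

*Proof.* Constants depend only on $k$ and $\epsilon$, and $c$ is chosen last.

We begin with facts used in (a) and (b). A point is *free* if it is in no constraint. A constraint is *isolated* if it shares no point with another. The number of constraints that are not isolated has mean at most $4m^2/n$. Its variance is $O(m)$, since redrawing one constraint changes it by $O(1)$. Let $X$ be the set of points in these constraints.

With high probability, a fixed positive fraction of all pairs are together in $P$ and apart in $T$. So there is $\kappa>0$ such that, for small $c$ and $m\le cn$, the following hold with high probability:

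- $|X|\le10cm$;
- $P$ violates at least $\kappa m$ isolated CL constraints.

Condition on constraints with these properties and on the method's coins. Now $Q$ is fixed, and the true labels are independent between components of the constraint graph. Given distinct labels for the clusters of $Q$, write $q(u)$ for the label of $u$. Call $u$ *moved* if $q(u)\ne p(u)$. The number $h$ of moved points is at least $\kappa m$.

**Part (a):** Let $D$ be the set of pairs on which $P$ and $Q$ differ. We can choose the labels so that
$$hn/k^4\le|D|\le hn .$$
The upper bound holds because each pair of $D$ has a moved point. For the lower bound, associate with each cluster of $P$ a cluster of $Q$ containing at least $n/k^2$ of its points. If two of these coincide, then $|D|\ge n^2/k^4$. Otherwise use this correspondence to label $Q$. Each moved point is then separated from at least $n/k^2$ unmoved points of its old cluster.

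Let $\Delta=d(Q,T)-d(P,T)$, and let $\pi_u$ be the conditional distribution of $t(u)$. For a free point $v\ne u$,
$$\Pr[t(u)=t(v)]=\delta+(a-\delta)\,\pi_u(p(v)).\tag{5.1}$$
We show that $\mathbf E\Delta\ge c_1hn$ for a constant $c_1>0$.

*Case 1: $h\ge48k^4m$.* For two free points, (5.1) is at least $9/16$ if they share a cluster of $P$, and at most $1/4$ otherwise. So each pair of free points in $D$ adds at least $1/8$ to $\mathbf E\Delta$. There are at most $2mn$ other pairs. Hence $\mathbf E\Delta\ge|D|/8-3mn\ge hn/(16k^4)$.

*Case 2: $h<48k^4m$.* Each cluster of $P$ has $n/k-O(m)$ points that are free and unmoved. All but $O(m^2)$ pairs of $D$ join such a point to a moved point. By (5.1),
$$\mathbf E\Delta=\frac{2(a-\delta)n}k\sum_{u\text{ moved}}\big(\pi_u(p(u))-\pi_u(q(u))\big)+O(m^2).$$
The summand is positive when $u$ is free. For isolated constraints we use Bayes' rule.

- In an ML constraint, the unnormalized probability of label $p(u)$ is at least $a\delta$. That of any other label is at most $\delta a$. So the summand is nonnegative.
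- In a CL constraint, the corresponding bounds are $\epsilon(1-\epsilon)$ and $\delta(1-\delta)$. So the summand is at least $\epsilon(1-\epsilon)-\delta(1-\delta)$, which is positive because $k\ge3$.

At least $\kappa m$ moved points lie in isolated CL constraints. Therefore $\mathbf E\Delta\ge\Omega(mn)-O(|X|n+m^2)$. The last term is $O(cmn)$, so $\mathbf E\Delta=\Omega(hn)$ for small $c$.

It remains to prove concentration. The pairs meeting $X$ contribute at most $|X|n\le c_1hn/8$ to $\Delta$ in absolute value, for small $c$. The rest of $\Delta$ depends on independent components of size at most two. Changing the labels in one component changes it by at most twice the number of pairs of $D$ meeting that component. Its variance is therefore $O(n|D|)=O(hn^2)$. By Chebyshev's inequality, $\Delta\ge c_1hn/2\ge c_1\kappa mn/2$ with probability $1-O(1/h)$.

**Part (b):** Label $Q$ so that $h\le n/2$. Let $e_P$ and $e_Q$ count the points whose labels differ from $t$. Then $d(P,T)=e_P(n-e_P)$, and likewise for $Q$. With high probability $e_P<n/4$, and so $e_Q\le e_P+n/2<n-e_P$. Harm then occurs whenever $e_Q>e_P$.

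Now $e_Q-e_P$ is a sum over the moved points, of $+1$ if $t(u)=p(u)$ and $-1$ otherwise. Outside $X$ it splits into independent terms:

- A moved free point gives $\pm1$, with $+$ more likely.
- An isolated constraint satisfied by $P$ has both or neither of its points moved. It gives $0$, or $\pm2$ with $+$ more likely.
- An isolated constraint violated by $P$ has exactly one point moved. Exactly one of its points is mislabeled by $P$, each with probability $1/2$. It gives a fair $\pm1$.

The total stochastically dominates the sum in which all signs are fair. That sum is symmetric. It takes each value with probability $O(1/\sqrt m)$, since it contains at least $\kappa m$ fair $\pm1$ terms. Hence
$$\Pr[e_Q>e_P]\ge\tfrac12-O\big((|X|+1)/\sqrt m\big).$$
Averaging over the constraints finishes the proof, because $\mathbf E|X|\le8m^2/n=o(\sqrt m)$.

**Part (c):** In each component, choose whichever of the two feasible labelings is closer to $p$, breaking ties at random. This time condition only on which pairs were drawn.

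A component of size $s$ becomes entirely mislabeled with probability $f_s$, and entirely correct otherwise. Here $f_s$ is the error probability of a majority vote among $s$ independent votes, each wrong with probability $\epsilon$. Majority is the optimal decision rule, so $f_s$ is nonincreasing. Also $f_1=f_2=\epsilon$, $f_3<\epsilon$, and $f_s$ decays exponentially.

The components contribute independently to $e_Q-e_P$. One of size $s$ has mean $s(f_s-\epsilon)$ and variance $O(s^2f_s+s)=O(s)$, and singletons contribute zero. With $\mu=\min(m,n)$, the total variance is $O(\mu)$.

Count the points that have two distinct neighbors among the first $\mu$ drawn pairs. This count has mean $\Omega(\mu^2/n)$ and variance $O(\mu)$. Since $\sqrt\mu=o(\mu^2/n)$, with high probability $\Omega(\mu^2/n)$ points lie in components of size at least three. The conditional mean of $e_Q-e_P$ is then $-\Omega(\mu^2/n)$. Chebyshev's inequality gives $e_Q<e_P<n/2$ with high probability. □

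### 5.2 Making Any Algorithm Harmless

Fix $P$ and any constrained clustering algorithm $\mathcal A$, such as a metric learner. Given $2m$ random constraints, proceed as follows.

1. Run $\mathcal A$ on the first $m$ constraints to obtain $P'$.
2. Among the last $m$ constraints, let $\Gamma$ be the number violated by $P$ minus the number violated by $P'$.
3. Select $P'$ if $\Gamma\ge\theta=\sqrt{8m\ln n}$, and $P$ otherwise.
4. Enforce all $2m$ constraints on the selected clustering using Theorem 2.1. If $P$, $P'$ and $T$ have at most two clusters, Theorem 2.2 may be used instead.

Validation tests have been used to make supervised learners monotone [4, 13]. Here the gain in Step 4 pays for the chance that the test is wrong.

**THEOREM 5.2.** *For every $T$, with expectations over the constraints and all coins, the output $Q$ satisfies*
$$\mathbf E\,\mathrm{RI}(Q,T)\ge\max\Big\{\mathrm{RI}(P,T),\ \ \mathbf E\,\mathrm{RI}(P',T)-6\sqrt{(\ln n)/m}\Big\}.$$

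*Proof.* Condition on Step 1. Put $g=\mathrm{RI}(P',T)-\mathrm{RI}(P,T)$ and $N=\binom n2$. Then $\Gamma$ is a sum of $m$ independent variables in $[-1,1]$, each with mean $g$.

The first bound is immediate if $g\ge0$. It is also immediate if $P=T$, because then $P'$ is never selected. Otherwise $P'$ is selected with probability at most $n^{-4}$, at a cost of at most $N$ errors. With probability at least $1/N-n^{-4}$, the clustering $P$ is selected and violates the last constraint. Step 4 then removes at least one error in expectation. The net gain is at least $1/N-(N+1)/n^4\ge0$.

If $g\le2\theta/m$, the first bound shows that $Q$ falls short of $P'$ by at most $2\theta/m$ in expectation. If $g>2\theta/m$, then $P$ is selected with probability at most $e^{-mg^2/8}$. The expected shortfall is at most $ge^{-mg^2/8}\le2/\sqrt m\le2\theta/m$. Finally, $2\theta/m<6\sqrt{(\ln n)/m}$. □

## 6 Conclusions and Future Work

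With two classes, correct constraints can always be enforced without expected loss of accuracy. With three or more, no choice of objective function or optimizer can guarantee this while keeping $k$ clusters. Allowing between about $4k$ and $5k$ clusters is necessary and sufficient. No constraint type beyond conjunctions of ML and CL constraints has such a guarantee, even with unlimited clusters. Our lower bounds concern worst-case instances and one random model; they do not say that constraints hurt on any particular real data set.

Three questions remain open: (a) the exact value of $K(k)$; (b) whether $O(k)$ clusters can be achieved in polynomial time once a feasible $k$-clustering is supplied; and (c) what can be guaranteed for other measures, such as the adjusted Rand index.
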